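# The Complexity of Minimizing Uncertainty in Tree Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which $k$ outputs of a tree-shaped data pipeline a human should check so that the least uncertainty remains. Dalvi, Parameswaran and Rastogi proved this problem intractable on dags and left it open on trees, even at depth two. We settle both open cases. On arbitrary trees, we give a deterministic fully polynomial approximation scheme that respects the budget. At depth two, we find an optimal set in time $n^{O(\log n)}$, and show that the order of this exponent is optimal under the Exponential Time Hypothesis. The problem is NP-hard at depth three and strongly NP-hard at depth four.

## 1 Introduction

This paper is about spending a limited labeling budget on the output of a data pipeline. Each operator reports the probability that an item it produced is correct, given that its input was. Outputs with common lineage are correlated, so a query has two uses: it resolves one item, and it gives evidence about that item's ancestors. These uses compete.

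**Example 1.1.** *A page is relevant with probability $1/2$, and five records are extracted from it with confidences $0.5, 0.9, 0.9, 0.9, 1$. The best two records to check are those with confidences $0.5$ and $1$. The first is the most doubtful extraction, and the second reveals whether the page is relevant. The best three are $0.5, 0.9, 0.9$. Together they say enough about the page that the record with confidence $1$ is no longer worth a query.*

Dalvi, Parameswaran and Rastogi [1] call this problem Best-k. Their main result classifies it, and two single-query problems, over several classes of graphs. Two entries of the classification are open: Best-k on TREE(2), the trees of depth two, and on TREE, the class of all trees. Table 1 shows how we complete them.

| Class | Known from [1] | Our algorithms | Our lower bounds |
|---|---|---|---|
| TREE(2) | Open; $2k$ queries match the optimum | Exact in $n^{\log_2 n}\beta^{O(1)}$; FPTAS | No $n^{o(\log n)}\beta^{O(1)}$ under ETH |
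| TREE(3) | Open; $O(n^{k+1})$ | FPTAS | NP-hard |
| TREE(4), TREE | Open; $O(n^{k+1})$ | FPTAS | Strongly NP-hard |

*Table 1: Best-k on trees with $n$ nodes and input length $\beta$ bits.*

### 1.1 Related Work

The closest work is [1]. Besides the results in Table 1, it describes a procedure for TREE(2) that it calls weakly polynomial. The exponent of its running time depends on the probabilities, so it does not conflict with our lower bound. We do not use it.

Krause and Guestrin [2] optimize value of information exactly on chains and on trees with few leaves, and prove hardness on polytrees. Their hardness results allow general conditional distributions and rewards, and do not cover our model. Mahalanabis and Štefankovič [3] give message-passing approximation schemes for total posterior variance in Gaussian models of bounded treewidth. There the posterior variance does not depend on the observed values, whereas here it does. Mishra et al. [4] select nodes to test in independent cascades, which on rooted trees give our distribution. They minimize the entropy of the cascade size, and their method for trees is a greedy heuristic with running time exponential in $k$.

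We borrow several techniques. Trimming a dynamic program is standard [5], as is deriving $k$-SUM lower bounds by enumerating groups of variables [6]. Encoding exact cover by products of primes is due to Yao (see [7]). Goldberg and Rudolf [8] obtain hardness by balancing a sum against a product. Wojtczak [9] obtains strong hardness, for problems that have an FPTAS, from fractions with small prime denominators.

## 2 Problem Statement

**Execution Tree:** We use the model of [1]. Every node $v$ of a rooted tree $G$ has a rational probability $p(v)$ and an independent bit $X(v)$ with mean $p(v)$. The node is *correct*, written $Y(v)=1$, if $X(u)=1$ for all $u$ on the path from the root to $v$, endpoints included. TREE($d$) is the class of trees with at most $d$ nodes on each such path. We write $L$ for the set of leaves, $n$ for the number of nodes, and $\beta\ge n$ for the input length.

**Output Uncertainty:** Querying $Q\subseteq L$ reveals $Y(Q)=(Y(l))_{l\in Q}$. With $f(p)=p(1-p)$ and leaf weights $w_l\ge0$, the remaining uncertainty is

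$$I(Q)=\sum_{l\in L}w_l\,\mathbb E\,f\big(\Pr(Y(l)=1\mid Y(Q))\big).\tag{1}$$

Each term is a weighted expected conditional variance, so further conditioning cannot increase it.

**Problem 1 (Best-k).** *Given $G$ and $k\le|L|$, with all $w_l=1$, find a set of $k$ leaves minimizing $I$.*

**Problem 2 (Budgeted).** *Given $G$, nonnegative rational weights and query costs for the leaves, and a budget, minimize $I$ over the sets whose total cost is within the budget.*

Problem 2 contains Problem 1. It also covers queries to internal nodes, by attaching leaves of probability 1 and weight 0 as in [1]. All our lower bounds are for Problem 1.

## 3 Summary of main results

The Exponential Time Hypothesis (ETH) says that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$.

**Theorem 3.1.**

1. *On TREE, Problems 1 and 2 have a deterministic fully polynomial approximation scheme (FPTAS).*
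2. *On TREE(2), Best-k can be solved in time $n^{\log_2n}\beta^{O(1)}$. Under ETH, it cannot be solved in time $n^{o(\log n)}\beta^{O(1)}$, or in time $F(k)\beta^{o(k)}$ for any function $F$.*
3. *On TREE(3), Best-k is NP-hard. On TREE(4), it is NP-hard even when all numerators and denominators are bounded by a polynomial in $n$.*

Thus, under ETH, the depth-two problem is neither polynomial nor NP-hard, and the exponent in the $O(n^{k+1})$ bound of [1] is optimal up to a constant factor. Sections 4 and 5 give the algorithms. The reductions are in Appendix A.

## 4 Approximate Best-K

### 4.1 Summaries

The expectation in (1) ranges over $2^{|Q|}$ outcomes. However, one positive answer inside a subtree certifies every ancestor of that subtree. Only the all-zero outcome leaves them in doubt, and this lets us describe a subtree by three numbers.

Extend the definitions to forests, whose trees are independent. Let $Z$ be the event that all queries in $Q$ return 0. The *summary* of $Q$ is the triple

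$$z=\Pr(Z),\qquad B=\sum_l w_l\Pr(Y(l)=1,\,Z)^2,\qquad C=I(Q).$$

**Lemma 4.1.**

* *(Leaf) A single leaf with probability $p$ and weight $w$ has summary $(1-p,0,0)$ if queried, and $(1,wp^2,wp(1-p))$ otherwise.*
* *(Union) The disjoint union of two forests has summary $(z_1z_2,\ B_1z_2^2+B_2z_1^2,\ C_1+C_2)$.*
* *(Root) Placing a root of probability $p$ above a forest gives*
$$z'=1-p+pz,\qquad B'=p^2B,\qquad C'=pC+\frac{p(1-p)B}{zz'},$$
*where the fraction is taken to be $0$ if $z=0$.*

*Proof.* The first rule is the definition, and the second follows from independence. For the third, put $\pi_{\mathbf v}=\Pr(Y(Q)=\mathbf v)$ and $\pi_{l,\mathbf v}=\Pr(Y(l)=1,Y(Q)=\mathbf v)$ in the forest. Summing over outcomes of positive probability,

$$C=\sum_lw_l\sum_{\mathbf v}\big(\pi_{l,\mathbf v}-\pi_{l,\mathbf v}^2/\pi_{\mathbf v}\big).$$

The new root multiplies every $\pi_{l,\mathbf v}$, and every $\pi_{\mathbf v}$ with $\mathbf v\ne\mathbf 0$, by $p$. It changes $\pi_{\mathbf 0}$ from $z$ to $z'$. If $z>0$, then $C'-pC=pB/z-p^2B/z'=p(1-p)B/(zz')$. If $z=0$, then all $\pi_{l,\mathbf 0}$ vanish and $C'=pC$. ∎

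We will also use the root rule in another form. For $z>0$ let $M=B/z^2$. Under unions, $z$ multiplies while $M$ and $C$ add. A root of probability $r<1$ above a forest gives

$$I(Q)=r\big(C+g(z)M\big),\qquad g(z)=\frac{z}{1+\rho z},\qquad\rho=\frac r{1-r}.\tag{2}$$

### 4.2 TREE

The rules of Lemma 4.1 never subtract a quantity that depends on $Q$. This keeps relative errors under control.

Let $0<\varepsilon\le1$ and $\gamma=1+1/\lceil16n/\varepsilon\rceil$. Divide $[0,\infty)$ into $\{0\}$ and the intervals $[\gamma^i,\gamma^{i+1})$, $i\in\mathbb Z$. A *cell* is a product of three such parts.

Build $G$ bottom-up by at most $2n$ leaf, union and root operations. For each intermediate forest, keep a table of query sets with their exact summaries. The candidates for a table are:

* at a leaf, both possible sets;
* at a union, all unions of one set from each of the two tables;
* at a root, the sets of the preceding table.

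From the candidates whose summaries fall in the same cell, keep only a cheapest one. At the end, return the set with the smallest $C$ among those within the budget.

**Lemma 4.2.** *Suppose a forest is built with $j$ operations. For every set $Q$ of its leaves, its table contains a set of no greater cost whose $z$, $B$ and $C$ are within factors $\gamma^{j}$, $\gamma^{2j}$ and $\gamma^{4j}$ of those of $Q$, in both directions.*

*Proof.* We use induction on $j$. Discarding a candidate costs at most a factor $\gamma$ in each coordinate, so it suffices to find a candidate satisfying the claim with $j-1$ in place of $j$. At a leaf, $Q$ itself is a candidate.

At a union we have $j-1=j_1+j_2$. Combine the representatives of the two parts of $Q$. The factor for $z$ is $\gamma^{j_1+j_2}$, the factor for each term of $B$ is $\gamma^{2j_1+2j_2}$, and the factor for $C$ is at most $\gamma^{4\max(j_1,j_2)}$.

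At a root, take the representative from the preceding table. It has $z=0$ exactly when $Q$ does. Both $z$ and $z'$ are within $\gamma^{j-1}$, and both $B$ and $B'$ are within $\gamma^{2(j-1)}$. Hence $B/(zz')$, and therefore $C'$, is within $\gamma^{4(j-1)}$. ∎

The approximation ratio is thus at most $\gamma^{8n}\le e^{\varepsilon/2}\le1+\varepsilon$.

For the running time, let $D\le2^\beta$ be the product of the denominators of the probabilities. Every event has probability a multiple of $1/D$, and $C$ is a sum of terms $w_l\pi_{l,\mathbf v}(\pi_{\mathbf v}-\pi_{l,\mathbf v})/\pi_{\mathbf v}$. So every nonzero coordinate lies in $[2^{-3\beta},n2^\beta]$, and each table has $O((n\beta/\varepsilon)^3)$ entries. The numbers $z$ and $B$ have $O(\beta)$ bits. Unrolling Lemma 4.1 writes $C$ as a sum of at most $n$ rationals of $O(\beta)$ bits. All the arithmetic can therefore be done exactly in polynomial time, and we obtain:

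**Theorem 4.3.** *On any tree, a set $Q$ within the budget with $I(Q)\le(1+\varepsilon)\mathrm{OPT}$ can be found in time polynomial in $\beta$ and $1/\varepsilon$.*

For Best-k with $k\ge1$, this also gives an FPTAS for maximizing the reduction $I(\emptyset)-I(Q)$. The optimal reduction is at least $I(\emptyset)/n$, by querying the leaf of largest variance, so it suffices to run the scheme with $\varepsilon/n$.

## 5 Exact Best-K

### 5.1 TREE(2)

Let the root have probability $r$ and the leaves probabilities $p_l$. If $r=0$, every set is optimal. If $r=1$, we take the $k$ leaves of largest $f(p_l)$. Otherwise, by Lemma 4.1, we must minimize

$$J(Q)=\frac{I(Q)}r=\sum_{l\notin Q}p_l-(1-g(z))M,\qquad z=\prod_{l\in Q}(1-p_l),\quad M=\sum_{l\notin Q}p_l^2.\tag{3}$$

This formula also holds when $z=0$.

Suppose we replace a queried leaf of probability $x$ by an unqueried leaf of probability $y$. Let $u$ be the product of $1-p_l$ over the other queried leaves. Then $z=u(1-x)$ becomes $z'=u(1-y)$, and $M$ becomes $M'=M+x^2-y^2$. Since $g(z')-g(z)=(z'-z)/((1+\rho z)(1+\rho z'))$, the change in $J$ is

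$$(x-y)\left[1-(1-g(z))(x+y)+\frac{uM'}{(1+\rho z)(1+\rho z')}\right].\tag{4}$$

The bracket is positive when $x+y<1$, which proves the following.

**Lemma 5.1.** *If $x<y$ and $x+y<1$, the replacement strictly decreases $J$.*

Call a leaf *high* if $p_l>1/2$, and *low* otherwise. Say that $Q$ has a *gap* if there are leaves of probabilities $a<b<c$ such that the first and third are in $Q$ and the second is not. In Example 1.1, the gap disappeared once the queries said enough about the root. This always happens.

**Lemma 5.2.** *An optimal set with a gap contains at most $\log_2n+2$ high leaves.*

*Proof.* Let $\zeta$ be the product of $1-p_l$ over the queried leaves other than the two at the ends of the gap. Replacing either end by the middle leaf does not decrease $J$. So, with $y=b$, the bracket in (4) is nonnegative for $x=c$ and nonpositive for $x=a$. Put $\phi(u)=u/(1+\rho(1-b)u)$ and $M_x=M+x^2-b^2$. Subtracting the two brackets gives

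$$(1-g(z))(c-a)\le\frac{\phi(\zeta(1-a))M_c-\phi(\zeta(1-c))M_a}{1+\rho z}.$$

The function $\phi$ is increasing and 1-Lipschitz, with $\phi(0)=0$. Also $M_c\le n-2$ and $(1-c)(c+a)\le1$. Hence the numerator is at most

$$\zeta(c-a)M_c+\zeta(1-c)(c^2-a^2)\le\zeta(c-a)(n-1).$$

As $g(z)\le z\le\zeta$, we get $1-\zeta\le\zeta(n-1)$, that is, $\zeta\ge1/n$. Each high leaf in the product $\zeta$ contributes a factor below $1/2$, so there are at most $\log_2n$ of them. ∎

Sort the leaves by probability. Up to exchanging leaves of equal probability, a set without a gap consists of $k$ consecutive leaves. There are at most $n$ such sets.

By Lemma 5.1, the low leaves in an optimal set are those of largest probability among all low leaves. An optimal set with a gap is therefore determined, up to the same exchanges, by its high leaves. By Lemma 5.2, this gives at most $n^{\log_2n+2}$ further candidates. Evaluating (3) on all candidates yields:

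**Theorem 5.3.** *Best-k on TREE(2) can be solved in time $n^{\log_2n}\beta^{O(1)}$.*

The search over logarithmically many high leaves cannot be avoided. For probabilities near $3/4$, the two uses of a query can be balanced so closely that the leading nonconstant term of $J$ is the square of a subset sum. Appendix A.2 uses this to prove:

**Theorem 5.4.** *Under ETH, Best-k on TREE(2) has no algorithm with running time $n^{o(\log n)}\beta^{O(1)}$ or $F(k)\beta^{o(k)}$.*

### 5.2 TREE(3) and TREE(4)

With a third level, many leaves of small probability can act as a weight on their parent. Weights let us keep the balance for large $k$.

**Theorem 5.5.** *Best-k on TREE(3) is NP-hard.*

With a fourth level, we can set the effects of a query on $M$ and on $C$ separately. Long numbers are then unnecessary.

**Theorem 5.6.** *Best-k on TREE(4) is NP-hard even when all numerators and denominators are bounded by a polynomial in $n$.*

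The proofs are in Appendices A.3–A.5.

## 6 Conclusion

On every tree, the best batch of queries can be approximated arbitrarily well in polynomial time. Finding it exactly takes time $n^{\Theta(\log n)}$ at depth two under ETH, and is NP-hard from depth three on. This fills the open entries in the classification of [1]. Our scheme has a large polynomial running time and relies on the quadratic form of $f$. A faster scheme, and one for entropy, would be of interest.

## A Proofs

In every reduction the root has probability $1/2$. Thus $g(z)=z/(1+z)$, and by (2) the objective is $J=2I=C+g(z)M$.

### A.1 Common Tools

**Zero-Sum:** The input is a list of integers $a_1,\dots,a_m$ and a number $1\le k<m$. The question is whether some $k$-set $S$ of indices has $\sum_{i\in S}a_i=0$. Write $A=2+\sum_i|a_i|$.

The standard reduction [11] turns a 3-CNF with $v$ variables and $c$ clauses into a Subset Sum instance with $2(v+c)$ positive integers and a target, all of at most $v+c$ decimal digits. By sparsification [10], ETH excludes time $O(2^{\delta(v+c)})$ for 3-SAT, for some $\delta>0$. So Subset Sum on $N$ integers of $O(N)$ bits is NP-hard, and under ETH it has no $O(2^{\delta'N})$ algorithm for some $\delta'>0$.

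**Lemma A.1.** *For $1\le k\le N$, such a Subset Sum instance reduces to Zero-Sum with $2k\le m\le k2^{\lceil N/k\rceil}$ and $\log A=O(N+k\log k)$, in time polynomial in $m$ and $N$.*

*Proof.* Let $T$ be the target, $H$ the sum of all the integers, and $W=1+T+kH$. Split the integers into $k$ nonempty groups of size at most $\lceil N/k\rceil$. For each subset of group $j$, with sum $\sigma$, create the number $\sigma+W(k+1)^j$. Let $T'=T+W\sum_{j=1}^k(k+1)^j$.

Compare remainders modulo $W$, and then the base-$(k+1)$ digits of the quotients. This shows that $k$ of the new numbers sum to $T'$ exactly when there is one from each group and their $\sigma$'s sum to $T$. Finally, replace each number $e$ by $ke-T'$. ∎

**Detecting a zero sum:** Given a Zero-Sum instance, put

$$\eta=\frac1{1000A^3},\qquad x_i=\eta a_i,\qquad\xi=\eta A.$$

Then $\sum_i|x_i|\le\xi\le10^{-3}$ and $\xi^3=\eta^2/1000$. For a $k$-set $S$, write $s=\sum_{i\in S}x_i$ and $t=\sum_{i\in S}x_i^2$.

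**Lemma A.2.** *Fix $0<z_0\le1/3$, $M_0\ge1$, $0\le\lambda\le2$ and $J_0$. Put $g_0=g(z_0)$ and $\mu=M_0g_0(1-g_0)$. Suppose that, for every $k$-set $S$,*

$$J(S)=J_0-\mu(s-t/2)+(g(z)-g_0)M,\qquad z=z_0\prod_{i\in S}(1+x_i),$$

*where $M=M(S)$ satisfies $|M-M_0-\lambda s|\le10\xi^2$. If some $k$-set has sum zero, then every minimizer of $J$ has sum zero.*

*Proof.* Let $y=z/z_0-1$. The $j$th elementary symmetric polynomial in $(x_i)_{i\in S}$ has absolute value at most $\xi^j/j!$. Hence $|y-s|\le\xi^2$ and $|y-s-(s^2-t)/2|\le\xi^3$. We have $g(z)-g_0=g_0(1-g_0)U$, where

$$U=\frac y{1+g_0y}=y-g_0y^2+\frac{g_0^2y^3}{1+g_0y}.$$

Since $g_0\le1/4$, this gives $U=s-t/2+(1/2-g_0)s^2+E$ with $|E|\le3\xi^3$. In particular, $|U-s|\le2\xi^2$ and $|U|\le2\xi$. Writing $M=M_0+\lambda s+E'$, we get

$$\frac{J(S)-J_0}\mu=\Big(\frac12-g_0+\frac\lambda{M_0}\Big)s^2+E+\frac{\lambda s(U-s)+UE'}{M_0}.$$

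The coefficient of $s^2$ is at least $1/4$. The other terms total at most $(3+4+20)\xi^3=0.027\eta^2$ in absolute value. So the right side is at most $0.027\eta^2$ if $s=0$. Otherwise $|s|\ge\eta$, and it is at least $0.223\eta^2$. ∎

**Sums of squares:** We adjust $M$ with leaves of small probability.

**Lemma A.3.** *Given a rational $\alpha\ge0$ with denominator $D$ and an integer $K\ge1$, we can list at most $K^2\alpha+O(\log 2D)$ rationals in $(0,1/K]$ whose squares sum to $\alpha$, in time polynomial in the input and output lengths.*

*Proof.* Write $K^2\alpha=e+R/D^2$ with integers $e\ge0$ and $0\le R<D^2$, and expand $R=\sum_jd_j4^j$ in base 4. Take $e$ copies of $1/K$ and $d_j$ copies of $2^j/(KD)$. ∎

### A.2 TREE(2): Proof of Theorem 5.4

Given a Zero-Sum instance, set

$$z_0=\frac1{100\,m\,5^k},\qquad g_0=g(z_0),\qquad q=\frac{1-z_0}4,\qquad p=1-q,\qquad M_0=\frac{2q^2}{g_0}.$$

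Then $10m5^k\le M_0\le13m5^k$. The budget is $k+1$, and the root has three kinds of leaves:

* $m$ *items*, with probabilities $p_i=p-qx_i$, so that $1-p_i=q(1+x_i)\in[1/5,1/3]$;
* one *pilot*, with probability $1-z_0/q^k\ge0.99$;
* *padding* leaves from Lemma A.3, with probabilities at most $1/6$ and squares summing to $M_0+kp^2-\sum_ip_i^2\ge9m5^k$.

**Every optimal set consists of the pilot and $k$ items.** A set containing a padding leaf omits some item, because $m>k$. As $1/6+4/5<1$, Lemma 5.1 improves it. If a set consists of $k+1$ items, replace one of them by the pilot. In (4) we have $x<y$, $u\ge5^{-k}$ and $M'\ge9m5^k$. The bracket is at least $-1+9m/4>0$, so $J$ decreases.

**The objective on these sets.** If $S$ is the set of queried items, then

$$z=z_0\prod_{i\in S}(1+x_i),\qquad M=M_0+2pq\,s-q^2t.$$

Define $h(\theta)=\theta-(1-g_0)\theta^2$. By (3), $J=\sum_{l\notin Q}h(p_l)+(g(z)-g_0)M$. Since $1-g_0=1/(1+z_0)$, our choice of $q$ gives $h'(p)=-2q(1-g_0)$. Therefore

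$$h(p_i)=h(p)+\mu(x_i-x_i^2/2),\qquad\mu=2q^2(1-g_0)=M_0g_0(1-g_0).$$

So $\sum_{l\notin Q}h(p_l)=J_0-\mu(s-t/2)$ for a constant $J_0$, and Lemma A.2 applies with $\lambda=2pq$. Any optimal query set thus decides the Zero-Sum instance.

**Size.** The tree has $n=O(m5^k+\log A)$ nodes. Both $\beta$ and the construction time are $(m5^k\log A)^{O(1)}$.

Apply Lemma A.1 with $k=\lceil\sqrt N\rceil$. Then $n,\beta\le2^{O(\sqrt N)}$, so an $n^{o(\log n)}\beta^{O(1)}$ algorithm would solve Subset Sum in time $2^{o(N)}$.

Alternatively, fix a large constant $k$. Then $\beta\le2^{O(N/k+k)}N^{O(1)}$, so an $F(k)\beta^{o(k)}$ algorithm would solve Subset Sum in time $O(2^{\delta'N})$ for every $\delta'>0$. Both conclusions contradict ETH. ∎

### A.3 Removing Weights

An *augmented tree* has *ordinary* leaves of weight 1 and *silent* leaves. A silent leaf has probability 1 and a nonnegative weight, and cannot be queried.

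**Lemma A.4.** *Consider an augmented tree with root probability $1/2$, total leaf weight $\Sigma$, and at least $k$ ordinary leaves. Suppose the ordinary leaves lie under distinct children of the root, and each is correct with probability in $[0.4,0.6]$ given that the root is correct. Let $K\ge10(1+\Sigma)$.*

*Replace each silent leaf of weight $\alpha$ by small leaves: queryable leaves of weight 1 with the same parent, whose probabilities are at most $1/K$ and have squares summing to $\alpha$. Then every optimal $k$-set of the new tree is an optimal $k$-set of the augmented tree.*

*Proof.* First let $Q$ contain only ordinary leaves. Consider a small leaf of probability $\theta$ whose parent has posterior probability $\pi$. Its uncertainty is

$$f(\theta\pi)=\theta(1-\theta)\pi+\theta^2f(\pi).$$

The expectation of the first term does not depend on $Q$. The second terms sum to the uncertainty of the silent leaf. So on such sets the two objectives differ by a constant.

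It remains to show that an optimal set contains no small leaf. Add a small leaf $b$ to any set $Q\not\ni b$, and condition on $Y(Q)$. Then $b$ is correct with some probability $\pi\le1/K$. By the law of total variance, the term of a leaf $l$ falls by $\pi(1-\pi)(\pi_1-\pi_0)^2$, where $\pi_j$ is its posterior given $Y(b)=j$; it does not fall if $\pi=0$.

For $l\notin Q\cup\{b\}$, both posteriors lie in $[0,p(l)]$, because $X(l)$ is independent of the answers. The term of $b$ falls by at most $\pi$, and the terms of leaves in $Q$ are zero. So $I$ falls by at most

$$\frac{1+\sum_lp(l)^2}{K}\le\frac{1+\Sigma}{K}\le0.1.$$

In contrast, adding an ordinary leaf to a set of ordinary leaves removes its entire term and increases no other. That term is at least $\frac12\cdot0.4\cdot0.6=0.12$, as we see by also conditioning on the root.

Thus, if a $k$-set contains $j\ge1$ small leaves, removing them and then adding $j$ ordinary leaves strictly improves it. ∎

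### A.4 TREE(3): Proof of Theorem 5.5

Apply Lemma A.1 with $k=N\ge4$, so that $m=2k$. Set $z_0=2^{-k}$ and $M_0=4k$, and define $g_0$ and $\mu$ as in Lemma A.2. Then $\mu\le4k2^{-k}\le1$. With $h(\theta)=\theta-(1-g_0)\theta^2$ as before, let

$$p_i=\frac{1-x_i}2,\qquad w_i=\frac{1+\mu(x_i-x_i^2/2)}{h(p_i)}.$$

Since $h(p_i)\in[0.24,0.27]$, we have $w_i\in[3,5]$. Also $w_ip_i^2=\psi(x_i)$, where

$$\psi(x)=\big(1+\mu(x-x^2/2)\big)\chi(x),\qquad\chi(x)=\frac{1-x}{1+g_0+(1-g_0)x}.$$

Here $\chi'(x)=-2/(1+g_0+(1-g_0)x)^2$. For $|x|\le10^{-3}$ we have $0\le\chi\le1.01$, $|\chi'|\le2.01$ and $|\chi''|\le4.02$. Hence $0\le\psi\le2$ and $|\psi''|\le10$ there. Moreover,

$$\lambda:=-\psi'(0)=\frac2{(1+g_0)^2}-\frac\mu{1+g_0}\in[0,2].$$

Build an augmented tree as follows. For each $i$, the root has a child of probability $p_i$. That child has an ordinary leaf of probability 1 and a silent leaf of weight $w_i-1$. The root also has a silent leaf of weight

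$$\alpha_0=M_0+k\psi(0)-\sum_{i=1}^m\psi(x_i)\in[0,5k].$$

For the $i$th subtree, $(z,M,C)$ equals $(1-p_i,0,0)$ if its ordinary leaf is queried, and $(1,w_ip_i^2,w_ip_i(1-p_i))$ otherwise. So a $k$-set $S$ has $z=z_0\prod_{i\in S}(1+x_i)$ and

$$M=M_0-\sum_{i\in S}\big(\psi(x_i)-\psi(0)\big),$$

$$C+g_0M=g_0\alpha_0+\sum_{i\notin S}w_ih(p_i)=J_0-\mu(s-t/2)$$

for a constant $J_0$. By Taylor's theorem, $|M-M_0-\lambda s|\le5\xi^2$. Lemma A.2 shows that an optimal set decides the Zero-Sum instance.

The total leaf weight is at most $15k$, and all weights are rationals of polynomial length. Lemmas A.3 and A.4, with $K=160k$, now give a unit-weight instance in TREE(3) in polynomial time. ∎

### A.5 TREE(4): Proof of Theorem 5.6

We reduce from Exact Cover by 3-Sets, which is NP-complete [7]. Given $m$ distinct triples from a universe of $3k$ elements, it asks whether $k$ of them cover the universe. We may assume that $k\le m\le27k^3$ and that $k$ exceeds any fixed constant. We first allow real silent weights, and round them afterwards.

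**The gadget.** Let $q$ be close to $1/2$ and $p=1-q$. A node $u$ of probability $3/4$ has a silent leaf of weight $\alpha$ and a child $v$ of probability $4p/3$. The node $v$ has an ordinary leaf of probability 1 and a silent leaf of weight $w-1$. Without a query, the gadget has

$$(z,M,C)=\big(1,\ \tfrac9{16}\alpha+wp^2,\ \tfrac3{16}\alpha+wpq\big).$$

If the ordinary leaf is queried and returns 0, then $u$ is correct with probability $\sigma=1-1/(4q)$. So with a query, $(z,M,C)=(q,\ \alpha\sigma^2,\ \alpha\sigma/4)$.

For a parameter $\mu\in[0,1]$, we choose $\alpha$ and $w$ by prescribing how much the query decreases $M$ and $C$:

$$\big(\tfrac9{16}-\sigma^2\big)\alpha+p^2w=\tfrac94,\qquad\big(\tfrac3{16}-\tfrac\sigma4\big)\alpha+pq\,w=\tfrac54+\mu\ln(2q).\tag{5}$$

At $q=1/2$ this linear system is nonsingular, with solution $\alpha=w=4$ for every $\mu$. By continuity, there is an absolute constant $0<\tau\le0.01$ such that it has a unique solution, lying in $[3,5]^2$, for all $q\in[1/2,1/2+\tau]$ and $\mu\in[0,1]$.

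**The tree.** Let $P=k^2$. Assign to the elements $e$ distinct primes $\pi_e\in[P,(1+2\tau)^{1/3}P]$. The prime number theorem provides enough of them for large $k$. For the $i$th triple $\{a,b,c\}$, let $q_i=\pi_a\pi_b\pi_c/(2P^3)\in[1/2,1/2+\tau]$. Put

$$z_0=\frac{\prod_e\pi_e}{(2P^3)^k},\qquad M_0=6m,\qquad\mu=M_0\,g(z_0)(1-g(z_0)).$$

Since $z_0\le0.51^k$, we have $\mu\le1$ for large $k$. Below the root, place one gadget for each $q_i$. Add a silent leaf at the root, with weight chosen so that $M=M_0+9k/4$ when nothing is queried. Each gadget contributes less than 5 to $M$, so this weight lies in $[m,9m]$.

By (5), every $k$-set $S$ has $M=M_0$. With $z=\prod_{i\in S}q_i$ and a constant $J_0$, its objective is

$$J(S)=J_0+\varphi(\ln z),\qquad\varphi(y)=M_0\,g(e^y)-\mu y.$$

Both $z$ and $z_0$ lie in $[2^{-k},1/4]$. For $e^y$ in this range, $\varphi''=M_0g(1-g)(1-2g)\ge2^{-k}$. Also $\varphi'(\ln z_0)=0$.

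By unique factorization, $z=z_0$ exactly when $S$ is an exact cover. Otherwise $z/z_0$ is a ratio of distinct positive integers at most $(2P)^{3k}$, so $|\ln z-\ln z_0|\ge(2P)^{-3k}$. Hence the value of $J$ at any exact cover is below its value at any non-cover by at least

$$\Delta=2^{-k-1}(2P)^{-6k}.$$

**Small denominators.** Choose $d=O(k\log k)$ with $(2m+1)2^{-d}<\Delta$. Changing each of the $2m+1$ silent weights by at most $2^{-d}$ changes every value of $J$ by less than $\Delta/2$, since $f\le1/4$. Exact covers therefore still beat all non-covers. The total leaf weight remains at most $22m$.

Let $K=\max(d,230m)$, let $\ell_1,\dots,\ell_d$ be the first $d$ primes, and let $D=\prod_j\ell_j^2$. Each silent weight $\omega$ lies in $[1,9m]$. Compute an integer $R$ with $|R/D-K^2\omega|\le1/D$. This needs only polynomially many digits of the logarithms in (5). By the Chinese remainder theorem,

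$$\frac RD=e_0+\sum_{j=1}^d\frac{e_j}{\ell_j^2}$$

for integers with $0\le e_j<\ell_j^2$ for $j\ge1$. It follows that $0\le K^2-1-d\le e_0\le9mK^2+1$.

Replace the silent leaf by $e_0$ leaves of probability $1/K$ and, for each $j$, by $e_j$ leaves of probability $1/(K\ell_j)$. Their squares sum to $R/(DK^2)$, which is within $2^{-d}$ of $\omega$.

By Lemma A.4, every optimal set of the resulting unit-weight tree is an exact cover, if one exists. The tree has depth four and is built in polynomial time. Its size, numerators and denominators are all bounded by a polynomial in $k\le n$. ∎
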